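# The Exact Coverage Exponent of Model-Based Reinforcement Learning Under Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the offline data needed to learn a confounded contextual Markov decision process (C-MDP) grow with poor coverage, when no invertibility or separation condition is imposed. The hidden context takes $K\ge2$ values and stays fixed during an episode. Let $T$ be the length of the logged episodes, $H$ the planning horizon, $\delta$ a lower bound on the stationary state–action frequencies, and $C=1+H/(T\delta)$. We show that evaluating one state-based policy to accuracy $\varepsilon$ requires order $C^{\alpha}/\varepsilon^2$ episodes, where
$$\alpha=\max\{2K-1,\;4K-6\}.$$
This holds with two states, two actions, and known rewards. Conversely, if $T$ exceeds a logarithmic multiple of the mixing time, then the same number of episodes, up to logarithms and the number of model parameters, suffices to learn one model that is accurate for every policy. The upper bound rests on a sharp, dimension-free inequality for finite mixtures of product distributions.

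## I. Introduction

A model learned from logged data is useful for planning only if it predicts the effect of decisions that the logging agent seldom made. In a fully observed system, the cost of such predictions is linear in a coverage coefficient. Halving the frequency of an action doubles the data required.

Confounding changes this calculation. Suppose that a physician uses an aggressive treatment rarely, and more readily for some unrecorded types of patients than for others. Pooling the treated cases gives the types the wrong weights. Estimating the effect patient by patient also fails, since most records contain no treatment. The correct weights must be inferred from the dependence between repeated events within a record.

Venkatesh and Malikopoulos [1] address confounded C-MDPs with a surrogate model. It uses behavior-averaged transitions and corrects the rewards by the proximal method of [2]. Their identification theorem assumes invertible proxy matrices, and they propose relaxing this requirement as future work. Their experiment uses a persistent context with two values.

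For persistent contexts, the closest finite-sample guarantee is that of Kausik et al. [3], who cluster trajectories as in [4]. They assume mixing and coverage. They also need separated contexts, context probabilities bounded below, and episodes long enough to be classified individually. Kwon et al. [5], [6] avoid separation in online latent MDPs, where the policy collecting data does not see the context. In particular, for shared transitions, [5] bounds trajectory error by a factor of order $H^{2K-1}$ times the error in low-order moments. With moment errors of order $N^{-1/2}$ from $N$ episodes, bounds of this type lead to the exponent $4K-2$. The recent exponential lower bound of [7] concerns a different obstacle, history-dependent logging in partially observed models.

Our problem is also related to mixture estimation. A mixture of $K$ distributions is identified by groups of $2K-1$ samples [8], and [9] gives quantitative versions whose constants depend on the mixture. A mixing distribution can be estimated at rate $N^{-1/(4K-2)}$ in general, and at rate $N^{-1/(4(K-k_0)+2)}$ when it has $k_0$ separated clusters [10], [11]. We borrow moment matching and polynomial interpolation from this literature. Our hardest example has the geometry of the case $k_0=2$.

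In this paper, we find the exact cost of dropping invertibility and separation. The error remains of order $N^{-1/2}$, up to a logarithm, but the coverage coefficient is raised to the power $3,6,10,14,\ldots$ for $K=2,3,4,5,\ldots$. The exponent $2K-1$ is the cost of seeing a rare event $2K-1$ times in one episode. The larger exponent $4K-6$ arises when one context makes that event common and thereby masks the informative records of the others. The main technical task is to show that no arrangement of contexts, in any dimension, is worse.

Section II formulates the problem. Section III proves the mixture inequality and the upper bound. Section IV constructs a clinical example that gives the matching lower bound. Section V concludes.

## II. Problem Formulation

Fix finite sets of states $\mathcal X$, actions $\mathcal U$, and rewards $\mathcal R\subset[0,1]$, and a known initial law $\eta$. An episode begins with independent draws $X_0\sim\eta$ and $Z\sim\nu$, where $Z\in\{1,\dots,K\}$ and $K\ge2$. The context $Z$ is never recorded, and
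$$(R_t,X_{t+1})\sim p_Z(\cdot\mid X_t,U_t).$$

### A. Behavioral Policy and Data

The logging agent draws $U_t\sim g_Z(\cdot\mid X_t)$. A *model* is a triple $M=(\nu,p,g)$, all of which is unknown. The dataset consists of $N$ independent episodes of $T$ transitions. We write $P^b_M$ for the law of one recorded episode.

Let $B_z$ be the state transition matrix under the behavioral policy in context $z$. A model is *admissible* if it satisfies the following assumptions, for a given integer $\tau\ge1$ and a given $\delta>0$.

**Assumption 1 (Mixing).** For all $z,x,x'$, we have $\mathrm{TV}(B_z^\tau(x,\cdot),B_z^\tau(x',\cdot))\le 1/2$.

**Assumption 2 (Coverage).** The stationary state–action law $d_z$ satisfies $d_z(x,u)\ge\delta$ for all $z,x,u$.

Contexts may be arbitrarily similar and may have arbitrarily small probabilities.

### B. Model Learning

Fix a planning horizon $H\ge\max\{2,\tau\}$. A policy $\pi$ may use the observed history but not $Z$. This includes all state-based policies. Let $P^\pi_M$ be the law of its first $H$ transitions, and let
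$$J_M(\pi)=\mathbb E^\pi_M\Big[\frac1H\sum_{t=0}^{H-1}R_t\Big].$$
Throughout, we set
$$n=2K-1,\qquad \alpha=\max\{n,2n-4\},\qquad C=1+\frac{H}{T\delta}.$$
The coefficient $C$ compares the $H$ visits that a policy may make to a state–action pair with the roughly $T\delta$ visits supplied by one episode. When $T=H$, as in [1], it equals $1+1/\delta$.

**Problem 1.** Determine the smallest worst-case error, over admissible models, with which $J_M(\pi)$ can be estimated from the dataset.

**Remark 1.** Assumption 2 of [1] requires the matrix $P^b(S_t\mid Y_{t-1},u_t)$ to be invertible, where $S_t=(X_t,Z_t)$ and $Y_{t-1}=X_{t-1}$. This matrix has $K|\mathcal X|$ rows and $|\mathcal X|$ columns. As written, the condition therefore fails whenever $K\ge2$, so it has to be relaxed to cover a hidden context.

## III. Solution Approach

We cut each episode into $n$ nearly independent blocks. A sequence of roughly $C$ blocks from one context would contain enough transitions to simulate any policy. The difficulty is that we have only $n$ blocks per episode. We first prove an inequality that extrapolates from $n$ blocks to any larger number, and then apply it to the C-MDP.

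### A. Notations

The constants implicit in $\lesssim$, $\gtrsim$, $\asymp$, and $O(\cdot)$ depend only on $K$. For a law $P$ on a finite set $\Omega$, write $PG=\sum_\omega P(\omega)G(\omega)$ and $\|G\|_P=(PG^2)^{1/2}$. The point mass at $\omega$ is $e_\omega$.

The Hellinger distance is $h(P,Q)=\|\sqrt P-\sqrt Q\|_2\le\sqrt2$. Its square is convex and satisfies $h^2\le2\,\mathrm{TV}$. We use the pointwise bound
$$P\le 2Q+2(\sqrt P-\sqrt Q)^2 \tag{1}$$
and the inequality
$$|PG-QG|\le 2h(P,Q)\,\|G\|_P+h(P,Q)^2\,\|G\|_\infty. \tag{2}$$
The latter follows from $P-Q=2\sqrt P(\sqrt P-\sqrt Q)-(\sqrt P-\sqrt Q)^2$. It requires a second moment under only one of the two laws.

Let $\Sigma_k=\{t\in[0,1]^{k+1}:t_0+\dots+t_k=1\}$, with the measure $dt=dt_1\cdots dt_k$. We use Kergin interpolation [12], [13] in the following form. If $\psi$ is smooth near the convex hull of points $y_0,\dots,y_q$ in a Euclidean space, not necessarily distinct, then
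$$I\psi(y)=\sum_{k=0}^{q}\int_{\Sigma_k}\nabla^k\psi(t_0y_0+\dots+t_ky_k)[y-y_0,\dots,y-y_{k-1}]\,dt \tag{3}$$
agrees with $\psi$ at $y_0,\dots,y_q$.

Let $\mathcal Q$ be a convex set of laws on $\Omega$. We call $F:\Omega^m\to\mathbb R$ *$b$-bounded on $\mathcal Q$* if $\mathbb EF^2\le b^2$ whenever at most $n$ coordinates are frozen at arbitrary values and the others are i.i.d. from some $Q\in\mathcal Q$. Every $F$ is $\|F\|_\infty$-bounded.

### B. Extrapolation of Finite Mixtures

**Step 1: Bounding derivatives.** We show that each derivative of an expectation over $m$ samples costs a factor $\sqrt m$ near the base law, and at most a factor $m$ elsewhere.

**Lemma 1 (Derivative Kernels).** *Let $F$ be $1$-bounded on $\mathcal Q$, and let $f(P)=P^{\otimes m}F$, viewed as a polynomial on $\mathbb R^\Omega$. For $Q\in\mathcal Q$ and $0\le k\le n$, define*
$$\Phi(\omega_1,\dots,\omega_k)=\nabla^kf(Q)[e_{\omega_1}-Q,\dots,e_{\omega_k}-Q].$$
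*Then $\|\Phi\|_\infty\lesssim m^k$. If laws $P'_1,\dots,P'_k$ satisfy $h(P'_l,Q)\le r$, then*
$$\|\Phi\|_{P'_1\otimes\dots\otimes P'_k}\lesssim(\sqrt m+mr)^k.$$

*Proof.* The function $\Phi$ is a sum over injections $\iota:\{1,\dots,k\}\to\{1,\dots,m\}$. The term for $\iota$ integrates $F$ against $e_{\omega_l}-Q$ in coordinate $\iota(l)$, for each $l$, and against $Q$ elsewhere.

Fix $S\subseteq\{1,\dots,k\}$, the values $\omega_S$, and the restriction $\iota|_S$. Put $j=k-|S|$. Performing the integrations indexed by $S$ leaves a function $F'$ of $m-|S|$ coordinates. By $1$-boundedness and Jensen's inequality, its $L^2$ norm under the product of copies of $Q$ is at most $2^{|S|}$.

Each extension of $\iota|_S$ produces the component of $F'$ indexed by $\iota(S^c)$ in its orthogonal Hoeffding decomposition. There are at most $m^j$ extensions, and each component appears $j!$ times. The squared norms of the components sum to at most $4^{|S|}$. By Cauchy–Schwarz, the sum over extensions has norm $O(m^{j/2})$. Summing over the at most $m^{|S|}$ choices of $\iota|_S$ gives
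$$\max_{\omega_S}\|\Phi(\omega_S,\cdot)\|_{Q^{\otimes j}}\lesssim m^{|S|+j/2}.$$
The case $j=0$ is the first claim.

For the second claim, apply (1) to each $P'_l$ and expand the product. Each measure $(\sqrt{P'_l}-\sqrt Q)^2$ has mass at most $r^2$. The squared norm is therefore at most a constant times
$$\sum_S r^{2|S|}m^{2|S|}m^{k-|S|}=(m+m^2r^2)^k.\qquad\blacksquare$$

**Step 2: Separating two components.** We next construct a linear function that vanishes at one law and is close to one near another.

**Lemma 2 (Separating Functions).** *If $h(P_0,P_1)=r>0$, there is a function $\varphi$ on $\Omega$ such that:*

1. *$P_1\varphi=0$, and $|Q\varphi-1|\le1/2$ whenever $h(Q,P_0)\le r/8$;*
2. *$\|\varphi\|_\infty\lesssim r^{-2}$, and $\|\varphi\|_P\lesssim r^{-1}+h(P,P_0)\,r^{-2}$ for every law $P$.*

*Proof.* Let $v=(P_0-P_1)/(P_0+P_1)$, with $0/0=0$. Then $|v|\le1$ and
$$\Gamma:=P_0v-P_1v=\sum_\omega\frac{(P_0-P_1)^2}{P_0+P_1}\ge r^2.$$
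Set $\varphi=(v-P_1v)/\Gamma$, so that $P_1\varphi=0$ and $\varphi-1=(v-P_0v)/\Gamma$. Since $P_0v^2\le\Gamma$, we have
$$\|\varphi-1\|_{P_0}\le 1/r,\qquad \|\varphi-1\|_\infty\le2/r^2.$$
If $h(Q,P_0)\le r/8$, then (2) gives $|Q\varphi-1|\le 1/4+1/32$. Part 2 follows from (1) and $r\le\sqrt2$. $\blacksquare$

**Step 3: Interpolating cluster by cluster.** For a finitely supported probability measure $\mu$ on the laws on $\Omega$, write $\mu_m=\int P^{\otimes m}\,\mu(dP)$.

**Theorem 1 (Mixture Extrapolation).** *Let $\mu$ and $\mu'$ have at most $K$ atoms each, and let $\mathcal Q$ be the convex hull of all their atoms. If $F:\Omega^m\to\mathbb R$ is $b$-bounded on $\mathcal Q$, then*
$$|\mu_mF-\mu'_mF|\lesssim b\,m^{\alpha/2}\,h(\mu_n,\mu'_n).$$
*In particular, $\mathrm{TV}(\mu_m,\mu'_m)\lesssim m^{\alpha/2}h(\mu_n,\mu'_n)$. The constant does not depend on $\Omega$, the atoms, or their weights.*

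*Proof.* Normalize $b=1$ and set $f(P)=P^{\otimes m}F$. List the atoms of $\mu$ as $P_1,\dots,P_K$ and those of $\mu'$ as $P_{K+1},\dots,P_{2K}$, with repetitions if necessary. By symmetry, assume that the Hellinger diameters satisfy
$$\operatorname{diam}\{P_1,\dots,P_K\}\le\operatorname{diam}\{P_{K+1},\dots,P_{2K}\}. \tag{4}$$

We will construct $G:\Omega^n\to\mathbb R$ with
$$P_j^{\otimes n}G=f(P_j)\ \ (j\le2K),\qquad \|G\|_\infty\lesssim m^n,\qquad \|G\|_{P_i^{\otimes n}}\lesssim m^{\alpha/2}\ \ (i\le K). \tag{5}$$
This suffices. Indeed, put $y=m^{\alpha/2}h(\mu_n,\mu'_n)$. By (2) and $\alpha\ge n$,
$$|\mu_mF-\mu'_mF|=|\mu_nG-\mu'_nG|\lesssim y+y^2.$$
The left side is at most $2$, so it is $O(y)$.

*Choosing the clusters.* There are at most $Kn$ pairwise distances among the atoms. Hence one of the intervals $(8^{-k-1}m^{-1/2},\,8^{-k}m^{-1/2}]$, for $0\le k\le Kn$, contains none of them. Let $\rho$ be its left endpoint. Then $\rho\asymp m^{-1/2}$ and $\rho\le m^{-1/2}/8$. Every pairwise distance is at most $\rho$ or greater than $8\rho$. Thus $h(P_i,P_j)\le\rho$ is an equivalence relation on the indices. We call its classes clusters.

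Fix a cluster $A$ and an index $a\in A$, and write $h_j=h(P_a,P_j)$. For $j\notin A$, let $\varphi_j$ be given by Lemma 2 for the pair $(P_a,P_j)$. Define
$$\ell_j(P)=P\varphi_j,\qquad \Lambda=\prod_{j\notin A}\ell_j.$$
Every $Q$ in the convex hull of the cluster has $h(Q,P_a)\le\rho$, so $\ell_j(Q)\in[1/2,3/2]$. We may therefore define
$$\psi_A=\Lambda\cdot I_A(f/\Lambda),$$
where $I_A$ is the interpolation (3) at the atoms in $A$. The polynomial $\psi_A$ equals $f$ at these atoms and vanishes at the others. Its degree is at most $(2K-|A|)+(|A|-1)=n$.

*Representing the interpolant.* Call $G'$ a kernel of order $k$ for $\psi$ if $\psi(P)=P^{\otimes k}G'$ for all laws $P$. A kernel for a product is obtained by multiplying kernels on disjoint coordinates. Their norms then multiply. Unused coordinates can be added without changing the norms.

Fix $i\le K$ and set $R=\max\{m^{-1/2},h_i\}$. The kernels below do not depend on $i$.

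Apply Leibniz's rule to the integrand of order $k$ in $I_A(f/\Lambda)$, at a base point $Q$ in the convex hull of the cluster. Since $\ell_j(Q)\ge1/2$, we obtain $O(1)$ terms with coefficients $O(1)$. Each is a product of

- one factor $\nabla^{k'}f(Q)[P-P_{a_1},\dots,P-P_{a_{k'}}]$, with $k'\le k$ and $a_l\in A$, and
- $k-k'$ factors $\ell_j(P)-\ell_j(P_{a'})$, with $j\notin A$ and $a'\in A$.

In the first factor, expand $P-P_{a_l}=(P-Q)-(P_{a_l}-Q)$. This gives a kernel consisting of $2^{k'}$ signed copies of $\Phi$ from Lemma 1, with some arguments integrated against the laws $P_{a_l}$. Both $P_i$ and these laws lie within $2R$ of $Q$. By Jensen's inequality and Lemma 1, the kernel has supremum norm $O(m^{k'})$ and norm $O((mR)^{k'})$ under $P_i^{\otimes k'}$.

For $j\notin A$ we have $h_j\gtrsim m^{-1/2}$, so Lemma 2 gives
$$\|\varphi_j\|_\infty\lesssim m,\qquad \|\varphi_j\|_{P_i}\lesssim h_j^{-1}+Rh_j^{-2}\lesssim mR. \tag{6}$$
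The bounds $O(m)$ and $O(mR)$ also hold for the kernels $\varphi_j-\ell_j(P_{a'})$. Integrating over the simplices and multiplying by $\Lambda$, we obtain a kernel $G_A$ of order $n$ for $\psi_A$ with
$$\|G_A\|_\infty\lesssim m^n,\qquad \|G_A\|_{P_i^{\otimes n}}\lesssim(mR)^{|A|-1}\prod_{j\notin A}\|\varphi_j\|_{P_i}. \tag{7}$$

*Saving two factors.* If $R=m^{-1/2}$, then (6) and (7) give $\|G_A\|_{P_i^{\otimes n}}\lesssim m^{n/2}\le m^{\alpha/2}$.

Otherwise $R=h_i>m^{-1/2}$. We claim that at least two indices $j$ satisfy $h_j\ge R/4$. One is $i$. If there were no other, the atoms of $\mu'$ would have diameter less than $R/2$. Since $K\ge2$, some other atom of $\mu$ would lie within $R/4$ of $P_a$, and the atoms of $\mu$ would have diameter greater than $3R/4$. This contradicts (4).

Both indices lie outside $A$, since $R/4>\rho$. By (6), each contributes only $O(1/R)$ to the product in (7). Hence
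$$\|G_A\|_{P_i^{\otimes n}}\lesssim(mR)^{n-2}R^{-2}=m^{n-2}R^{n-4}.$$
For $n=3$, this is at most $m^{3/2}$. For $n\ge5$, it is $O(m^{n-2})$ because $R\le\sqrt2$. In both cases it is $O(m^{\alpha/2})$. Thus $G=\sum_AG_A$ satisfies (5). $\blacksquare$

### C. Learning the Confounded Model

**Step 4: Simulating a policy from blocks.** Assume $T\ge2n$, and let $L=\lfloor T/(2n)\rfloor\ge T/(4n)$. A *block* is a trajectory of $L$ transitions, and $\Omega$ is now the set of blocks. Let $P_z$ be the law of a behavioral block in context $z$, started in stationarity. Set $\mu^M=\sum_z\nu(z)e_{P_z}$.

**Lemma 3 (From Blocks to Interventions).** *For admissible $M,M'$ and every policy $\pi$,*
$$\mathrm{TV}(P^\pi_M,P^\pi_{M'})\lesssim\big(C\log(2|\mathcal X||\mathcal U|)\big)^{\alpha/2}\,h(\mu^M_n,\mu^{M'}_n).$$

*Proof.* We use the queue simulation of [14]. Given a sequence of blocks, list for each $(x,u)$ the outcomes $(r,x')$ that followed its visits, in order. Simulate $\pi$ from $X_0\sim\eta$, answering each pair $(x,u)$ with the next unused entry of its list.

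For an infinite i.i.d. sequence of blocks from $P_z$, the lists are independent, and the list for $(x,u)$ is i.i.d. with law $p_z(\cdot\mid x,u)$. To see this, generate the lists in advance and let the blocks consume them. By Assumption 2, every entry is eventually revealed. The simulation thus has the law of $\pi$ in context $z$.

Fix a set $\mathcal E$ of trajectories. If $m$ blocks give at least $H$ entries in every list, let $F_m$ be the probability, given these blocks, that the simulation lands in $\mathcal E$. Otherwise call the blocks *insufficient* and let $F_m=0$. The function $F_m$ does not depend on the model, and
$$\lim_{m\to\infty}\mu_m^MF_m=P^\pi_M(\mathcal E),\qquad |F_{2m}-F_m|\le\mathbf 1\{\text{the first $m$ blocks are insufficient}\}. \tag{8}$$

Let $V$ count the visits to $(x,u)$ in one block from $P_z$, and let $d=d_z(x,u)$. By Assumption 1, the conditional probability of another visit $k$ steps after a visit is at most $d+2^{-\lfloor(k-1)/\tau\rfloor}$. Hence
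$$\mathbb EV=Ld,\qquad \mathbb EV^2\le(Ld)^2+5\tau Ld.$$
The variable $V'=(\delta/d)V\le V$ has mean $L\delta$ and, since $\tau\le H$, second moment at most $L\delta(L\delta+5H)$. With $\kappa=1/(L\delta+5H)$, the inequality $e^{-y}\le1-y+y^2/2$ for $y\ge0$ gives
$$\mathbb Ee^{-\kappa V}\le\mathbb Ee^{-\kappa V'}\le1-\frac{\kappa L\delta}{2}\le \exp\Big(-\frac1{40nC}\Big).$$
The leftmost expectation is linear in the block law. Its bound therefore holds on the convex hull $\mathcal Q$ of the block laws of both models.

Now freeze at most $n$ of $m\ge n$ blocks and draw the others i.i.d. from $Q\in\mathcal Q$. By Markov's inequality and a union bound, the blocks are insufficient with probability at most
$$|\mathcal X||\mathcal U|\,e^{\kappa H}e^{-(m-n)/(40nC)}\le 2|\mathcal X||\mathcal U|\,e^{-m/(40nC)}.$$
Set $m_k=2^k\lceil80nC\log(2|\mathcal X||\mathcal U|)\rceil$. At $m=m_k$, this probability is at most $2^{-2^k}$. By (8), the function $F_{m_{k+1}}-F_{m_k}$ is $2^{-2^{k-1}}$-bounded on $\mathcal Q$.

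Applying Theorem 1 to $F_{m_0}$ and to each of these differences yields
$$|P^\pi_M(\mathcal E)-P^\pi_{M'}(\mathcal E)|\lesssim m_0^{\alpha/2}\Big(1+\sum_{k\ge0}2^{(k+1)\alpha/2}\,2^{-2^{k-1}}\Big)h(\mu^M_n,\mu^{M'}_n).$$
The series converges to a constant depending only on $K$. $\blacksquare$

**Step 5: Fitting the model.** We use the following result on estimation by robust tests [15]. For any finite family $\mathcal F$ of laws, there is an estimator $\widehat P\in\mathcal F$ such that, given $N$ i.i.d. samples from any law $P$,
$$\mathbb E\,h(P,\widehat P)^2\le c\Big(\min_{Q\in\mathcal F}h(P,Q)^2+\frac{1+\log|\mathcal F|}{N}\Big), \tag{9}$$
where $c$ is an absolute constant.

**Theorem 2 (Model Learning Without Invertibility).** *Let $D=K(1+|\mathcal X|^2|\mathcal U||\mathcal R|)$. If $N\ge2$ and $T\ge4K\tau\lceil\log_2N\rceil$, there is an estimator $\widehat M$ such that, for every admissible $M$,*
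$$\mathbb E\sup_\pi\mathrm{TV}(P^\pi_{\widehat M},P^\pi_M)\lesssim\sqrt{\frac{\big(C\log(2|\mathcal X||\mathcal U|)\big)^{\alpha}\,D\log(DTN)}{N}}.$$
*The same bound holds for $\mathbb E\sup_\pi|J_{\widehat M}(\pi)-J_M(\pi)|$.*

*Proof.* An admissible model is determined by the $D$ numbers $\nu(z)$ and $g_z(u\mid x)p_z(r,x'\mid x,u)$. Partition $[0,1]^D$ into cubes of side $1/(DTN)$. Select one admissible model from each cube that contains one.

By coupling the context and then each transition, two models in the same cube have episode laws within total variation $1/N$. Thus (9) selects an admissible $\widehat M$ with
$$\mathbb E\,h(P^b_{\widehat M},P^b_M)^2\lesssim D\log(DTN)/N. \tag{10}$$

Split the first $2nL$ transitions of an episode into $2n$ blocks, and keep the even-numbered ones. Our assumption on $T$ gives $L\ge\tau\lceil\log_2N\rceil$. In context $z$, the conditional law of each retained block, given the earlier retained blocks, is therefore within total variation $2^{-\lfloor L/\tau\rfloor}\le1/N$ of $P_z$. So the joint law of the retained blocks is within $n/N$ of $\mu_n^M$. The same holds for $\widehat M$. Data processing and the triangle inequality give
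$$h(\mu_n^{\widehat M},\mu_n^M)\le h(P^b_{\widehat M},P^b_M)+2\sqrt{2n/N}.$$
Combining this with (10) and Lemma 3 proves the first claim. The second follows because the normalized return lies in $[0,1]$. $\blacksquare$

Since the guarantee is uniform in $\pi$, optimizing over any policy class in $\widehat M$ loses at most twice this error in the true system.

## IV. A Worst-Case Example

We now show that no method can improve the exponent in Theorem 2.

### A. A Two-State Treatment Environment

A patient is stable ($x=1$) or critical ($x=0$) and starts in the stable state. The reward is $R_t=X_t$. The actions are standard care ($u=0$) and an aggressive treatment ($u=1$).

Let $\delta\le1/16$ and $\beta=4\delta$. Each context is described by a risk level $\lambda\in[0,1/4]$:

- Under standard care, the next state is uniform.
- Under treatment, a critical patient stays critical. A stable patient becomes critical with probability $\lambda/(\beta+\lambda)$.
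- The physician treats with probability $\beta$ in state $0$ and $\beta+\lambda$ in state $1$.

Standard care always has probability at least $1/2$, so each next state has probability at least $1/4$. Each action has probability at least $\beta$. Hence Assumptions 1 and 2 hold with $\tau=1$.

Let $\pi_1$ be the policy that always treats. Its value in context $\lambda$ is
$$J(\lambda)=\frac1H\sum_{t=0}^{H-1}(1+\lambda/\beta)^{-t}.$$
Put $\gamma=\beta/H$. Since $n$ is odd,
$$-J^{(n)}(\lambda)=\frac1H\sum_{t=0}^{H-1}\frac{t(t+1)\cdots(t+n-1)}{\beta^n(1+\lambda/\beta)^{t+n}}.$$
At least $H/3$ terms have $t\ge H/2$. For $\lambda\le3\gamma$, each of them is at least $e^{-3}4^{-n}(2\gamma)^{-n}$. Therefore
$$-J^{(n)}\ge0\ \text{ on }[0,1/4],\qquad -J^{(n)}\gtrsim\gamma^{-n}\ \text{ on }[0,3\gamma]. \tag{11}$$

### B. The Lower Bound

**Step 1: Matching moments.** For distinct risk levels $\lambda_0,\dots,\lambda_n$, let $\sigma_i=\prod_{j\ne i}(\lambda_i-\lambda_j)^{-1}$. The Hermite–Genocchi formula for divided differences states that
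$$[\psi]:=\sum_i\sigma_i\psi(\lambda_i)=\int_{\Sigma_n}\psi^{(n)}\Big(\sum_it_i\lambda_i\Big)dt. \tag{12}$$
The coefficients $\sigma_i$ sum to zero, and exactly $K$ of them have each sign. Put $W=\frac12\sum_i|\sigma_i|$. Let $M_+$ give probability $|\sigma_i|/W$ to each level with $\sigma_i>0$, and define $M_-$ likewise from the levels with $\sigma_i<0$. The values of $\pi_1$ in these models differ by
$$\Delta=|[J]|/W.$$

**Lemma 4 (Information in One Episode).** *Suppose that one level is $s\in(0,1/(8T)]$ and all levels lie in $[0,2s]$. Let $w$ be the probability of $s$ in the model that contains it. The chi-square divergence of the other episode law from that model's episode law satisfies*
$$\chi^2\lesssim\frac{(T/s)^n}{w\,[J]^2}\,\Delta^2.$$

*Proof.* Let $P_\lambda$ be the episode law in context $\lambda$. From state $1$, the four pairs $(u,x')$ have probabilities
$$\frac{1-\beta-\lambda}2,\quad\frac{1-\beta-\lambda}2,\quad\lambda,\quad\beta.$$
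From state $0$, the probabilities do not depend on $\lambda$. Thus $P_\lambda(\omega)$ is a polynomial in $\lambda$, and it vanishes identically if $P_s(\omega)=0$.

Define $\|v\|_*^2=\sum_\omega|v(\omega)|^2/P_s(\omega)$, summing over the support of $P_s$. For complex $\zeta$, the corresponding sum for one transition is $1$ from state $0$. From state $1$, it is
$$1+|\zeta-s|^2\Big(\frac1s+\frac1{1-\beta-s}\Big)\le1+\frac{2|\zeta-s|^2}{s}.$$
Summing backward over the transitions gives $\|P_\zeta\|_*^2\le\exp(2T|\zeta-s|^2/s)$.

Let $r=\sqrt{s/T}\ge s$. On the circle $|\zeta-s|=2r$ we have $\|P_\zeta\|_*\le e^4$. Every level lies inside this circle, at distance at least $r$ from it. By the residue theorem,
$$\Big\|\sum_i\sigma_iP_{\lambda_i}\Big\|_*=\frac1{2\pi}\Big\|\oint\frac{P_\zeta\,d\zeta}{\prod_i(\zeta-\lambda_i)}\Big\|_*\le2e^4r^{-n}.$$
The two episode laws differ by $W^{-1}\sum_i\sigma_iP_{\lambda_i}$, and the reference law dominates $wP_s$. Hence $\chi^2\lesssim r^{-2n}/(wW^2)$, which is the claim. $\blacksquare$

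**Step 2: Placing the risk levels.** For $K=2$, we place all levels near $\gamma$. For $K\ge3$, we give each model one high-risk context that masks the others.

**Lemma 5 (Hard Pairs).** *Suppose $H/(T\delta)\ge128$. There is $c_K>0$ such that every $\Delta\in(0,c_K]$ is the value gap of a pair $M_\pm$ with $\chi^2\lesssim C^{-\alpha}\Delta^2$.*

*Proof.* We have $T\gamma=4T\delta/H\le1/32$ and $T\gamma\asymp1/C$. Let $\theta\in(0,1/(2K)]$.

*Case $K=2$.* Use the levels $\gamma(1+i\theta)$ for $0\le i\le n$, and take $s=\gamma$. All $|\sigma_i|$ are of order $(\gamma\theta)^{-n}$, so $w\asymp1$. By (11) and (12), $|[J]|\gtrsim\gamma^{-n}$. Thus $\Delta\gtrsim\theta^n$, and Lemma 4 gives
$$\chi^2\lesssim(T\gamma)^n\Delta^2\asymp C^{-3}\Delta^2.$$

*Case $K\ge3$.* Use the $n-1$ low levels $\gamma(1+i\theta)$ for $0\le i\le n-2$, together with
$$s=\frac1{8T}\qquad\text{and}\qquad s'=s+s\Big(\frac{\gamma\theta}{s}\Big)^{n-2}.$$
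The low levels are at most $2\gamma\le s/2$, and $s'\le2s$. For a low level, $|\sigma_i|\asymp(\gamma\theta)^{-(n-2)}s^{-2}$. For either high level, $|\sigma_i|\asymp s^{-(n-1)}(s'-s)^{-1}$, which has the same order. Hence
$$w\asymp1,\qquad W\asymp(\gamma\theta)^{-(n-2)}s^{-2}.$$

The integrand in (12) for $\psi=J$ has constant sign. Restrict the integral to the region where the coordinates of $s$ and $s'$ are each at most $\gamma/(4s)$. This region has measure of order $(\gamma/s)^2$, and $\sum_it_i\lambda_i\le3\gamma$ on it. By (11),
$$|[J]|\gtrsim\gamma^{-(n-2)}s^{-2}.$$
Thus $\Delta\gtrsim\theta^{n-2}$, and Lemma 4 gives
$$\chi^2\lesssim(T/s)^n\gamma^{2n-4}s^4\Delta^2\asymp(T\gamma)^{2n-4}\Delta^2\asymp C^{-(4K-6)}\Delta^2.$$

In both cases, $\Delta$ is continuous in $\theta$, and $\Delta\gtrsim1$ at $\theta=1/(2K)$. As $\theta\to0$, the quantity $[J]$ stays bounded by (12) while $W\to\infty$, so $\Delta\to0$. The intermediate value theorem completes the proof. $\blacksquare$

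**Step 3: Reducing estimation to testing.**

**Theorem 3 (The Exponent Is Optimal).** *Let $K\ge2$, $H\ge2$, $T\ge1$, $N\ge1$, and $0<\delta\le1/16$. For every estimator $\widehat J$, there is an admissible model $M$ of the treatment environment, with at most $K$ contexts, such that*
$$\mathbb E\,|\widehat J-J_M(\pi_1)|\gtrsim\min\Big\{1,\sqrt{C^\alpha/N}\Big\}.$$

*Proof.* Suppose that two models have value gap $\Delta$ and satisfy $N\chi^2\le1/4$. By $\mathrm{KL}\le\chi^2$ and Pinsker's inequality, their dataset laws are within total variation $1/2$. The two expected absolute errors then sum to at least $\Delta/2$.

If $H/(T\delta)\ge128$, Lemma 5 supplies such a pair with $\Delta=c\min\{1,\sqrt{C^\alpha/N}\}$, for a small $c>0$ depending only on $K$.

Otherwise $C<129$. Use the levels $0$ and $1/4$, whose values satisfy $J(0)=1$ and $J(1/4)\le3/4$. Compare the weights $(1/2,1/2)$ and $(1/2+\xi,1/2-\xi)$, where $\xi=1/(4\sqrt N)$. By data processing, $N\chi^2\le4N\xi^2=1/4$. The gap satisfies $\Delta\ge\xi/4\gtrsim\sqrt{C^\alpha/N}$. $\blacksquare$

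For binary states, actions, and rewards, with the patient starting in state $1$, Theorems 2 and 3 determine the minimax error within a factor $O(\sqrt{\log(TN)})$ whenever both apply. They also show that the exponent in Theorem 1 is sharp. A smaller exponent would pass through Steps 4 and 5 of Section III. It would then contradict Theorem 3 for $N=\lceil C^\alpha\rceil$, $T=H=4K\lceil\log_2N\rceil$, and $\delta\to0$.

**Remark 2.** The rewards in this example are known and do not depend on the context, so no reward correction can help. At time $0$, the behavior-averaged transition model of [1] keeps a treated patient stable with probability $\beta/(\beta+\mathbb E\lambda)$. The interventional probability is $\mathbb E[\beta/(\beta+\lambda)]$. For equally likely levels $0$ and $1/4$, the first is at most $32\delta$ and the second is at least $1/2$.

**Remark 3.** The large exponent does not require a long planning horizon. For $H=2$, only the first action affects the value. If the physician ignored the context, averaging the outcomes of first-step treatments would give accuracy $\varepsilon$ from $O(1/(\delta\varepsilon^2))$ episodes, for every $K$. Under confounding, Theorem 3 requires order $(T\delta)^{-\alpha}\varepsilon^{-2}$ episodes.

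## V. Conclusion

For a persistent hidden context with $K$ values, mixing and coverage are enough to learn a model that evaluates all policies at a nearly parametric rate. The number of episodes grows as the coverage coefficient to the power $\max\{2K-1,4K-6\}$, and no estimator achieves a smaller power. With two risk profiles the dependence is already cubic. Longer records can therefore be far more valuable than additional records: while $T\delta\ll H$, the required number of episodes falls as $T^{-\alpha}$, up to logarithms.

The upper bound is statistical, since the estimator searches an exponentially large family. We have not optimized the constants in $K$ or the dependence on the numbers of states and actions. Efficient algorithms and contexts that change within an episode remain open directions.

## References

[1] N. Venkatesh and A. A. Malikopoulos, "Model-based reinforcement learning under confounding," arXiv:2512.07528, 2025.

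[2] G. Tennenholtz, U. Shalit, and S. Mannor, "Off-policy evaluation in partially observable environments," in *Proc. AAAI*, 2020.

[3] C. Kausik, Y. Lu, K. Tan, M. Makar, Y. Wang, and A. Tewari, "Offline policy evaluation and optimization under confounding," in *Proc. AISTATS*, 2024. arXiv:2211.16583.

[4] C. Kausik, K. Tan, and A. Tewari, "Learning mixtures of Markov chains and MDPs," in *Proc. ICML*, 2023. arXiv:2211.09403.

[5] J. Kwon, Y. Efroni, C. Caramanis, and S. Mannor, "Reward-mixing MDPs with a few latent contexts are learnable," arXiv:2210.02594, 2022.

[6] J. Kwon, S. Mannor, C. Caramanis, and Y. Efroni, "RL in latent MDPs is tractable: Online guarantees via off-policy evaluation," arXiv:2406.01389, 2024.

[7] P. Jajoo, "Exponential hardness of off-policy evaluation under history-dependent logging," arXiv:2609.19135, 2026.

[8] R. A. Vandermeulen and C. D. Scott, "An operator theoretic approach to nonparametric mixture models," *Ann. Statist.*, vol. 47, 2019.

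[9] Y. Wei and X. Nguyen, "Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences," *Ann. Statist.*, vol. 50, 2022.

[10] P. Heinrich and J. Kahn, "Strong identifiability and optimal minimax rates for finite mixture estimation," *Ann. Statist.*, vol. 46, 2018.

[11] Y. Wu and P. Yang, "Optimal estimation of Gaussian mixtures via denoised method of moments," *Ann. Statist.*, vol. 48, 2020.

[12] P. Kergin, "A natural interpolation of $C^K$ functions," *J. Approx. Theory*, vol. 29, 1980.

[13] C. A. Micchelli and P. Milman, "A formula for Kergin interpolation in $\mathbb R^k$," *J. Approx. Theory*, vol. 29, 1980.

[14] T. Mandel, Y.-E. Liu, E. Brunskill, and Z. Popović, "Offline evaluation of online reinforcement learning algorithms," in *Proc. AAAI*, 2016.

[15] L. Birgé, "Model selection via testing: An alternative to (penalized) maximum likelihood estimators," *Ann. Inst. H. Poincaré Probab. Statist.*, vol. 42, 2006.
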